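\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbb{I}\left\{#1\right\}}
\newcommand{\Xspace}{\mathcal{X}}
\newcommand{\Dset}{\mathcal{D}}
\newcommand{\Iset}{\mathcal{I}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\bX}{\bm{X}}
\newcommand{\Pmat}{\bm{P}}
\newcommand{\tmix}{\mathsf{t_{mix}}}
\newcommand{\Tmix}{\mathsf{T_{mix}}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Mhat}{\widehat{M}}
\newcommand{\wing}{\textnormal{\textsc{WingIt}}}

\begin{document}

\begin{center}
{\bf\LARGE One Random Window: A Short Proof of the\\[4pt]
Risk Bound for Windowed Good--Turing}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\vspace*{.1in}
\end{center}

\begin{abstract}
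We revisit the problem of estimating the stationary mass of the states that a Markov chain has not visited in $n$ steps. Pananjady, Muthukumar and Thangaraj showed that their Windowed Good--Turing (\wing) estimator has mean squared error $\mathcal{O}(\tau/n)$ once its window size $\tau$ exceeds the mixing time by a logarithmic factor. We prove this theorem in about a page, from first principles and with the explicit bound $11\tau/n$. We write the risk as the expected product of two randomly sampled errors, and delete the window of the first error from both. The product changes only if this window covers one of at most four indices, and after the deletion its mean is nearly zero. The argument needs no blocking and no separate treatment of bias and variance. It also applies to small-count probabilities and to $\beta$-mixing sequences.
\end{abstract}

\section{Introduction}

How much probability belongs to the symbols that a sample has failed to reveal? For independent data, the classical answer is the fraction of observations whose symbol occurs exactly once \citep{good1953population}. In text and other sequential data, a rare symbol tends to recur soon after it first appears, and this answer can be badly biased. \citet{pananjady2024just} repaired it by disregarding repetitions that are close in time. Our purpose is to give a simple proof of their main theorem.

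Let $X^n=(X_1,\ldots,X_n)$ be an ergodic Markov chain on a finite set $\Xspace$, with transition matrix $\Pmat$, stationary distribution $\pi$, and $X_1\sim\pi$. The size of $\Xspace$ is arbitrary. The \emph{stationary missing mass} is the random variable
\begin{align}
M_\pi(X^n):=\sum_{x\in\Xspace}\pi_x\cdot\ind{x\notin\{X_1,\ldots,X_n\}},
\end{align}
and the risk of an estimator $\Mhat$ of a functional $M$ is $\MSE(\Mhat,M):=\EE\,|\Mhat(X^n)-M(X^n)|^2$. We measure dependence through
\begin{align}
d(t):=\max_{x\in\Xspace}\|\Pmat^t(x,\cdot)-\pi\|_{\TV},
\qquad
\tmix(\epsilon):=\min\{t\geq1: d(t)\leq\epsilon\},
\end{align}
and set $\Tmix:=\tmix(1/4)$. The function $d$ is nonincreasing, because each row of $\Pmat^{t+1}$ is a mixture of rows of $\Pmat^t$.

\subsection{Related work}

For i.i.d.\ data, the Good--Turing estimator has worst-case risk of order $1/n$ \citep{mcallester2000convergence,rajaraman2017minimax}. It is a leave-one-out estimator, and there is a classical way to analyze such estimators: expand the squared error using two fresh test points, and use the fact that removing an observation rarely changes a prediction \citep{rogers1978finite,devroye1979distribution,bousquet2002stability}. Our proof descends from this method. Leave-one-out analyses that cover the missing mass appear in \citet[Theorem~2.1]{maurer2022concentration}, who credits the key variance bound to S.~Chatterjee, and in \citet{feldman2026unified}.

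For Markov chains, \citet{pananjady2024just} introduced \wing{} and proved the risk bounds that we reprove here. Their missing mass bound is within a logarithmic factor of the lower bound of \citet{chandra2022missing}. Windowed estimators have since been analyzed for the mass at each frequency \citep{nakul2025estimating} and for deterministic next-token functionals \citep{nakul2026next}. In predictive inference, \citet{jiang2026leave} analyze a windowed jackknife by comparing the data with a masked version of the same sequence, a device related to our deletion step.

The closest work is that of \citet{skorski2026leave}, who attains the rate $\Tmix/n$, with no logarithm, using a different estimator built from disjoint blocks. His Theorem~4, specialized to one test point per block, gives the shortest earlier route to the \wing{} bound that we know of. We share two ingredients with it. Our Lemma~\ref{lem:swap} is a version of \citet[Lemma~7]{pananjady2024just}, and the three-step proof that we include appears within the proof of Skorski's Lemma~2. He also represents each visited state by one of its positions, in proving the overlap bound of his Theorem~1. Our contribution is the reduction of the entire risk to one union bound and one use of Lemma~\ref{lem:swap}.

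\subsection{Contributions and organization}

\begin{itemize}
\item After recalling the estimator in Section~\ref{sec:method}, we state the main theorem of \citet{pananjady2024just} in Section~\ref{sec:theory}. Our version has explicit constants and holds for every window size. We then compare our argument with the earlier ones.
\item In Section~\ref{sec:small}, we state the corresponding bound for small-count probabilities.
\item Section~\ref{sec:proofs} contains complete proofs, which use no result from the works above.
\end{itemize}

\paragraph{Notation:}
We write $[n]=\{1,\ldots,n\}$ and $a\wedge b=\min\{a,b\}$. For $S\subseteq[n]$, the subsequence $(X_k)_{k\in S}$ is denoted by $X_S$ and its set of values by $\bX_S$. The law of $U$ is $\Law(U)$. We use two elementary properties of $\|\mu-\nu\|_{\TV}=\max_E|\mu(E)-\nu(E)|$. It does not increase when the same Markov kernel is applied to $\mu$ and $\nu$, and it bounds $|\int g\,d\mu-\int g\,d\nu|$ whenever $|g|\leq1/2$.

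\section{Methodology: Leaving a window out}\label{sec:method}

Fix an integer $\tau\geq1$. For $j\in[n]$, the window around $j$ and its complement are
\begin{align}
\Dset_j:=\{k\in[n]:|k-j|<\tau\}
\quad\text{and}\quad
\Iset_j:=[n]\setminus\Dset_j.
\end{align}
The \wing{} estimator is the fraction of observations whose state does not occur outside their own window:
\begin{align}
\Mhat_{\wing}(\tau):=\frac1n\sum_{j=1}^n\ind{X_j\notin\bX_{\Iset_j}}.
\end{align}
The choice $\tau=1$ gives the Good--Turing estimator.

\section{Theoretical results on the missing mass}\label{sec:theory}

\begin{theorem}\label{thm:main}
For all integers $n,\tau\geq1$,
\begin{align}\label{eq:general}
\MSE(\Mhat_{\wing}(\tau),M_\pi)\leq\frac{4(2\tau-1)}{n}+3d(\tau).
\end{align}
In particular, if $\tau\geq\tmix\big((\Tmix/n)\wedge1/4\big)$, then
\begin{align}\label{eq:main}
\MSE(\Mhat_{\wing}(\tau),M_\pi)\leq\frac{11\tau}{n}\wedge1.
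\end{align}
\end{theorem}

Eq.~\eqref{eq:main} is Theorem~1 of \citet{pananjady2024just}, under the same hypothesis and with $11$ as the value of their absolute constant. A window of order $\Tmix\log(2+n/\Tmix)$ thus gives risk $\Tmix/n$ up to a logarithmic factor. For i.i.d.\ data and $\tau=1$, Eq.~\eqref{eq:general} gives the bound $4/n$.

Let us describe what the new proof saves. The original argument first splits the estimator into $2\tau$ thinned estimators, each having disjoint windows. It decomposes the error of each into a bias term and a variance term, and the latter into diagonal and cross terms. The cross terms are expanded further and controlled with two decoupling lemmas, one for a single window and one for a pair. Two counting arguments, both based on disjointness, finish the proof.

\citet{skorski2026leave} needs only single-window decoupling, but the plan is similar. It has disjoint blocks, a bias term, diagonal terms, a three-term identity for each cross term, and two counting inequalities. To reach Theorem~\ref{thm:main} from his result, one must also average over block offsets and account for the ends of the trajectory.

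We work directly with the full estimator and the true estimand, and use none of these decompositions. The observation that replaces them is that a single index certifies that a state has been seen, and a uniformly placed window is unlikely to cover that index. It does not matter whether windows overlap or are cut short by the ends of the trajectory.

\section{Extension to elements with frequency at most $\zeta$}\label{sec:small}

Let $N_x(X_S):=\sum_{k\in S}\ind{X_k=x}$. For an integer $\zeta\geq0$, the small-count probability and its windowed estimator are
\begin{align*}
M_{\pi,\leq\zeta}(X^n):=\sum_{x\in\Xspace}\pi_x\cdot\ind{N_x(X^n)\leq\zeta},
\qquad
\Mhat_{\wing,\leq\zeta}(\tau):=\frac1n\sum_{j=1}^n\ind{N_{X_j}(X_{\Iset_j})\leq\zeta}.
\end{align*}
It takes $\zeta+1$ indices to certify that a count exceeds $\zeta$. With this one change, our argument also recovers Theorem~3 of \citet{pananjady2024just}.

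\begin{theorem}\label{thm:small}
For all integers $n,\tau\geq1$ and $\zeta\geq0$,
\begin{align}\label{eq:small}
\MSE(\Mhat_{\wing,\leq\zeta}(\tau),M_{\pi,\leq\zeta})\leq\frac{(3\zeta+4)(2\tau-1)}{n}+3d(\tau).
\end{align}
If $\tau\geq\tmix\big((\Tmix/n)\wedge1/4\big)$, then this risk is at most $\frac{11(\zeta+1)\tau}{n}\wedge1$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main-proof}

Mixing enters through the following lemma, proved in Section~\ref{sec:lemma-proof}. It says that, viewed from outside its window, an observation resembles a fresh sample.

\begin{lemma}\label{lem:swap}
If $Y\sim\pi$ is independent of $X^n$, then for every $j\in[n]$,
\[
\|\Law(X_{\Iset_j},X_j)-\Law(X_{\Iset_j},Y)\|_{\TV}\leq3d(\tau).
\]
\end{lemma}

Draw $J,J'$ uniformly from $[n]$ and $Y,Y'$ from $\pi$, independently of each other and of $X^n$, and set
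\begin{align*}
A:=\ind{X_J\notin\bX_{\Iset_J}}-\ind{Y\notin\bX_{[n]}},
\qquad
A':=\ind{X_{J'}\notin\bX_{\Iset_{J'}}}-\ind{Y'\notin\bX_{[n]}}.
\end{align*}
Given $X^n$, these variables are independent, and each has mean $\Mhat_{\wing}(\tau)-M_\pi(X^n)$. Hence
\begin{align}\label{eq:product}
\MSE(\Mhat_{\wing}(\tau),M_\pi)=\EE[AA'].
\end{align}

\paragraph{Deleting the window:}
Remove $\Dset_J$ from every index set above, and drop the test of $X_{J'}$ if $J'$ itself is removed. This turns $A$ and $A'$ into
\begin{align*}
B&:=\ind{X_J\notin\bX_{\Iset_J}}-\ind{Y\notin\bX_{\Iset_J}},\\
B'&:=\ind{J'\in\Iset_J}\cdot\ind{X_{J'}\notin\bX_{\Iset_{J'}\cap\Iset_J}}-\ind{Y'\notin\bX_{\Iset_J}}.
\end{align*}
For a state $y$ and an index set $S$, call the first $k\in S$ with $X_k=y$, if there is one, the \emph{witness} of $(y,S)$. Removing $\Dset_J$ from $S$ can change $\ind{y\notin\bX_S}$ only if this witness exists and lies in $\Dset_J$.

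List the index $J'$ and the witnesses of $(Y,[n])$, $(Y',[n])$ and $(X_{J'},\Iset_{J'})$. Let $H$ be the number of entries of this list, counted with repetition, that lie in $\Dset_J$. Since $|A'|,|B|\leq1$,
\[
|AA'-BB'|\leq|A-B|+|A'-B'|\leq H.
\]
The list has at most four entries. It is determined by $(X^n,Y,J',Y')$, and so is independent of $J$. Any fixed index lies in $\Dset_J$ with probability at most $(2\tau-1)/n$. Therefore
\begin{align}\label{eq:delete}
\EE[AA']\leq\EE[BB']+\frac{4(2\tau-1)}{n}.
\end{align}

\paragraph{Bounding the new product:}
Condition on $(J,J',Y')=(j,j',y')$, which does not affect the law of $(X^n,Y)$. Now $B'$ is a function of $X_{\Iset_j}$ alone, with values in $[-1,1]$. We may thus write
\[
BB'=g(X_{\Iset_j},X_j)-g(X_{\Iset_j},Y),
\quad\text{where}\quad
g(X_{\Iset_j},y):=\Big(\ind{y\notin\bX_{\Iset_j}}-\tfrac12\Big)B'.
\]
As $|g|\leq1/2$, Lemma~\ref{lem:swap} bounds the conditional mean of $BB'$ by $3d(\tau)$. So $\EE[BB']\leq3d(\tau)$, and Eqs.~\eqref{eq:product} and~\eqref{eq:delete} yield Eq.~\eqref{eq:general}.

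Finally, if $\tau\geq\tmix\big((\Tmix/n)\wedge1/4\big)$, then $\tau\geq\Tmix$ and $d(\tau)\leq\Tmix/n\leq\tau/n$. The risk is then at most $8\tau/n+3\tau/n$. It is also at most $1$, since the estimator and estimand lie in $[0,1]$. This proves Eq.~\eqref{eq:main}. \qed

\subsubsection{Proof of Lemma~\ref{lem:swap}}\label{sec:lemma-proof}

Given $X_1,\ldots,X_s$, the sequence $(X_k)_{k\geq s+\tau}$ is the chain started from $\Pmat^\tau(X_s,\cdot)$. Unconditionally, it is the chain started from $\pi$. These two laws are within $d(\tau)$ in total variation. Averaging over $X_1,\ldots,X_s$ shows that if $U$ is a function of $(X_k)_{k\leq s}$ and $V$ is a function of $(X_k)_{k\geq s+\tau}$, then
\begin{align}\label{eq:gap}
\|\Law(U,V)-\Law(U)\otimes\Law(V)\|_{\TV}\leq d(\tau).
\end{align}
Write $X_{\Iset_j}=(L,R)$ with $L=(X_k)_{k\leq j-\tau}$ and $R=(X_k)_{k\geq j+\tau}$, and consider the four laws
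\[
\Law(L,X_j,R),\qquad
\Law(L,X_j)\otimes\Law(R),\qquad
\Law(L)\otimes\pi\otimes\Law(R),\qquad
\Law(L,Y,R).
\]
Each is within $d(\tau)$ of the next, by Eq.~\eqref{eq:gap} with $(U,V)$ equal to $((L,X_j),R)$, $(L,X_j)$ and $(L,R)$ in turn. (When $U$ or $V$ is an empty sequence, Eq.~\eqref{eq:gap} is trivial.) The triangle inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:small}}

In Section~\ref{sec:main-proof}, replace every indicator of the form $\ind{y\notin\bX_S}$ by $\ind{N_y(X_S)\leq\zeta}$. If $N_y(X_S)\leq\zeta$, then removing indices from $S$ cannot change this indicator, and we give $(y,S)$ no witnesses. Otherwise, its witnesses are the first $\zeta+1$ indices $k\in S$ with $X_k=y$, and the indicator can change only if one of them is removed. The list now has at most $1+3(\zeta+1)$ entries. All other steps are unchanged, and we obtain Eq.~\eqref{eq:small}. Under the condition on $\tau$ we again have $d(\tau)\leq\tau/n$, so the risk is at most $(6\zeta+11)\tau/n\leq11(\zeta+1)\tau/n$. As before, it is also at most $1$. \qed

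\begin{remark}
The Markov property was used only to obtain Eq.~\eqref{eq:gap}. Let $X^n$ be any sequence whose one-dimensional marginals all equal $\pi$, and let $\beta(\tau)$ be its $\beta$-mixing coefficient, that is, the supremum of the left side of Eq.~\eqref{eq:gap} over $s$, $U$ and $V$. The same proofs give Eqs.~\eqref{eq:general} and~\eqref{eq:small} with $\beta(\tau)$ in place of $d(\tau)$.
\end{remark}

\section{Discussion}

We bounded the risk of \wing{} by the sum of two costs: that of a random window covering one of four indices, and that of replacing one observation by a fresh sample. The rate is the one obtained by \citet{pananjady2024just}, including the logarithmic factor that comes from the window size. Our union bound charges the same amount wherever a witness falls in the window, so it does not detect the cancellation that \citet{skorski2026leave} exploits to remove this factor for his block estimator. It would be interesting to know whether an equally short argument gives the rate $\Tmix/n$ for \wing{} itself.

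\end{document}
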